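# Chain-of-Thought Enables Learning What No Closed-Form Network Can Learn Without It

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain-of-thought (CoT) demonstrations let a Transformer learn in context some tasks that one particular kernel algorithm cannot learn from input–output pairs. This leaves open whether other weights, or a larger model, could do without CoT. We prove two separations that hold against entire model classes and rest on no conjecture. Both assume exact real arithmetic and take the worst case over the task's input distributions.

First, we give a class of two-neuron logistic networks with one unknown parameter and VC dimension one. A one-layer Transformer learns it exactly from one CoT demonstration. Without CoT, no finite network of arithmetic, comparisons and piecewise closed-form activations beats random guessing, whatever its depth, size, weights or number of demonstrations. This result uses real inputs with arbitrarily small margins.

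Second, we give a low-rank tensor task whose inputs are Boolean except for one numerical coordinate of $O(\log^2 n)$ bits. A two-layer Transformer of polynomial width learns it exactly from $O(n\log n)$ CoT demonstrations. Without CoT, constant-depth softmax Transformers with at most exponentially large weights need superpolynomial size. The same bound for our network model with $O(\log n)$ bits would imply $\mathsf{NP}\not\subseteq\mathsf{TC}^0$.

## 1 Introduction

A worked solution often teaches what a bare answer does not. Anonymous (2024) formalized this for in-context learning. They showed that Transformers can learn a task step by step when it splits into finitely many efficiently learnable steps, each linear in fixed features. They also showed that parities are learnable by their algorithm with one intermediate step, and unlearnable by it with none.

Their negative result concerns that algorithm, whose one-step predictors are linear in fixed features. Their definition of in-context learnability, however, ranges over all weights of the model, and a Transformer can implement many other algorithms. Establishing that a task needs CoT requires ruling out all of them. We therefore ask:

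*Is there a task that a small Transformer can represent, and can learn from CoT demonstrations, but that no Transformer can learn from input–output demonstrations?*

**Problem Setup.** A task is a family of pairs $(f,\mathcal D)$, each consisting of a target and an input distribution. A model receives i.i.d. demonstrations and a fresh query, and predicts the query's label. Its weights may depend on the task but not on the pair. With CoT, each demonstration also contains an intermediate value $z=f_1(x)$, where $f=f_2\circ f_1$.

### 1.1 Contributions

**Main Results.** The answer is yes, in two forms.

1. *Real inputs, no resource bound.* A task of VC dimension one is learnable from a single CoT demonstration. Without CoT, it is not learnable distribution-free by any finite closed-form network. This includes standard Transformers of every size, with any fixed budget of generated reasoning tokens. (Lemma 1 and Theorem 3)
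2. *Short inputs, constant depth.* A tensor task with one numerical coordinate of $\omega(\log n)$ bits is learnable with CoT by a two-layer Transformer of polynomial size. Without CoT, it requires size $n^{\omega(1)}$ at every constant depth, assuming exact arithmetic and at most exponentially large weights. (Lemma 2 and Theorem 4)

Both tasks have two steps, each linear in fixed features, and small Transformers compute all their targets. The obstacle is thus in learning the target. The two lower bounds share one idea. We place all examples very near the decision boundary, and prove that the network does not change abruptly at a typical such sample, even though it can express very sharp thresholds.

### 1.2 Related Work

Intermediate supervision makes efficiently computable functions learnable (Wies et al., 2023; Malach, 2024). The accompanying hardness results restrict the learner to kernel or gradient methods (Anonymous, 2024; Kim & Suzuki, 2025), or assume computational hardness (Joshi et al., 2025; Doron-Arad et al., 2026). Unconditional gaps in sample complexity are known and grow with the chain length (Hanneke et al., 2026). Our tasks have two steps and are statistically easy without CoT.

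Lower bounds for Transformers mostly concern the functions they can compute. They come from conjectured circuit separations (Merrill & Sabharwal, 2023; Li et al., 2024), communication limits of narrow decoders (Chen et al., 2024), or VC dimension (Dooley et al., 2026). Computability-theoretic obstructions to learning classes of finite VC dimension are also known (Agarwal et al., 2020). To our knowledge, none of these works unconditionally excludes all standard Transformers from learning a representable, statistically easy class from random examples.

Our first proof uses the classical method for showing that an equation has no closed-form solution (Rosenlicht, 1969), with arguments in the style of Kolchin (1968) and Ax (1971). We need more than unsolvability, since a learner may combine many examples and never recover the parameter.

Our second proof uses the rank method of Limaye, Srinivasan and Tavenas (2021). Its closest antecedent is Andrews & Forbes (2022), who show that small constant-depth arithmetic circuits computing nonzero polynomials cannot vanish on all low-rank matrices, and who iterate this construction; see also Andrews (2025). We need a quantitative version that holds throughout a neighborhood of a random low-rank tensor.

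## 2 Preliminaries

We write $\sigma(t)=1/(1+e^{-t})$ and set $\operatorname{sign}(0)=-1$. The symbol $\log$ denotes the base-two logarithm. All models use exact real arithmetic.

**In-Context Learning.** Following Anonymous (2024), a model learns a task $\mathcal P$ if one choice of weights has the following property. For all $\epsilon,\delta>0$ there is an $N$ such that, for every $(f,\mathcal D)\in\mathcal P$, with probability at least $1-\delta$ over $N$ demonstrations, the expected squared loss on the query is at most $\epsilon$. Our lower bounds also let the model depend on $N,\epsilon,\delta$.

Labels are $\pm1$. The *risk* is the squared loss averaged over both demonstrations and query, so the constant prediction $0$ has risk $1$. Our lower bounds apply after clipping the output to $[-1,1]$, which only reduces the loss. The clipped loss is at most $4$, so risk at least $0.9$ rules out $(\epsilon,\delta)=(1/2,1/10)$.

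**Closed-Form Networks.** We use Liouville's notion of a formula built from integrals and exponentials.

**Definition 1.** A *chain* at $v\in\mathbb R^M$ is a sequence $\chi_1,\dots,\chi_m$ of complex-valued analytic germs at $v$ with the following property. Writing $R_j=\mathbb C[s_1,\dots,s_M,\chi_1,\dots,\chi_j]$, each $\chi_j$ satisfies one of:

- (i) $\partial_i\chi_j\in R_{j-1}$ for all $i$;
- (ii) $\chi_j(v)\ne0$ and $\partial_i\chi_j/\chi_j\in R_{j-1}$ for all $i$;
- (iii) $\chi_j=1/g$ for some $g\in R_{j-1}$ with $g(v)\ne0$.

A germ is *closed-form* if it belongs to some such $R_m$. A *closed-form network* is a finite acyclic network of real affine gates, products and activations $\psi:\mathbb R\to\mathbb R$. Each activation must be closed-form outside a locally finite set of breakpoints.

Each $R_j$ is closed under partial derivatives. Concatenating chains and applying the chain rule shows that closed-form germs are closed under sums, products and composition.

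The admissible activations include the exponential, logarithm, reciprocal, powers, sine, ReLU, SiLU, exact GELU, sign and floor. The definition therefore covers softmax and hard attention, layer normalization, arbitrary positional encodings and rounding. It also covers any fixed number of decoding steps or gradient updates.

**Bounded Networks.** For the second result we count resources.

**Definition 2.** A *bounded network of size at most $S$* has at most $S$ nodes, including inputs. Each gate is one of the following: an affine combination with coefficients of magnitude at most $2^S$; a product of two nodes; a ReLU; a softmax coordinate; or $t\mapsto(c+|t|)^{-1/2}$ with $2^{-S}\le c\le2^S$.

Consider an $L$-layer Transformer with softmax, ReLU or linear attention, any masks and positional vectors, stabilized layer normalization, and ReLU, logistic, tanh or SiLU units. Suppose its width, number of heads and number of tokens are at most $W$, and its parameters have magnitude at most $2^W$. Then it is a bounded network of depth $O(L)$ and size $LW^{O(1)}$.

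## 3 Learnability with Chain-of-Thought

### 3.1 A Two-Neuron Task

For $w\in[1,2]$ and $x=(t,t',s)\in[1,2]^2\times\mathbb R$, define
$$g_w(t,t')=\sigma(wt)+\sigma(wt'),\qquad f_w(x)=\operatorname{sign}\big(s-g_w(t,t')\big).$$
The task $\mathcal P_\sigma$ pairs these targets with all input distributions. Since $g_w$ increases with $w$, the positive regions are nested. The class thus has VC dimension one.

The intermediate step is $z=(w,wt,wt',s)$, which is linear in $(1,x)$. The label is a fixed function of $z$. The first coordinate of $z$ only spares the learner a division.

**Lemma 1 (One Demonstration Suffices).** *A one-layer Transformer with two ReLU attention heads, two logistic units and a sign readout learns $\mathcal P_\sigma$ with zero error from one CoT demonstration.*

*Proof.* Tokens have the form $(1,x,z,y)$, with $z$ and $y$ zero in the query. The query attends to the demonstration. The first head uses the constant coordinate as key, the query's $t$ as query, and $w$ as value. It returns $wt$. The second head returns $wt'$ in the same way. The logistic units and the residual connection then produce $s-g_w(t,t')$. ∎

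### 3.2 A Low-Rank Tensor Task

Let $k=\lfloor\log n\rfloor$, let $1\le b\le n$ be an integer, and put $\gamma=2^{-b}$. For $U_1,\dots,U_k\in[0,1]^{n\times n}$ and $a\in[n]^k$, define
$$T_U(a)=\frac1n\sum_{j=1}^n\prod_{m=1}^kU_m[a_m,j],\qquad f_U(a,s)=\operatorname{sign}\big(s-T_U(a)\big).$$
Each $a_m$ is one-hot encoded, and $s\in\gamma\mathbb Z\cap[-1,2]$ is a single coordinate. The task $\mathcal P_{n,b}$ pairs $f_U$ with every distribution under which $a$ is uniform and $|s-T_U(a)|\ge\gamma$.

The intermediate step is $z=(U_1[a_1,:],\dots,U_k[a_k,:],s)$. As in the parity decomposition of Anonymous (2024), a linear step selects the factors and a fixed step multiplies them.

**Lemma 2 (Exact Learning at Polynomial Size).** *For all large $n$, one two-layer softmax Transformer with logistic and ReLU units, width $O(n^2)$ and weights of magnitude $2^{O(n\log n)}$ has the following property. For every $\delta$ and every pair in $\mathcal P_{n,b}$, given $N\ge8n\ln(kn/\delta)$ CoT demonstrations, it has zero error with probability at least $1-\delta$.*

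The proof is in Appendix A.1. Replacing its attention heads by the linear maps $U_m$ shows that a Transformer of this size also computes each target on all inputs that satisfy the margin condition.

## 4 Hardness without Chain-of-Thought

### 4.1 Impossibility at Every Size

**Theorem 3 (No Closed-Form Learner).** *Let $G$ be a closed-form network that reads any fixed number of input–output demonstrations and a query. It may also read independent random inputs. For every $\epsilon>0$, some pair in $\mathcal P_\sigma$ gives $G$ risk at least $1-\epsilon$. If $G$ outputs labels, some pair makes it err with probability at least $1/2-\epsilon$.*

**Proof Sketch.** Put each example at height $s=g_w(t,t')+\gamma y$, where $y$ is a random label. As $\gamma\to0$, the vector of heights approaches a curve parametrized by $w$. We prove that no nonzero closed-form germ vanishes on this curve. Hence, at almost every point of the curve, each comparison in the network has a locally constant outcome. The output is continuous there, and so cannot detect which side of the boundary the query lies on. See Appendix A.2.

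**Why Two Neurons.** Small margins alone do not defeat these networks. With one logistic neuron, the feature $\sigma^{-1}(s)/t$ reduces the task to thresholds on a line.

Closed-form networks also learn every semialgebraic family of classifiers, including halfspaces and ReLU networks of a fixed architecture. Such a family has finite VC dimension (Goldberg & Jerrum, 1995). A consistent hypothesis can be chosen semialgebraically, and quantifier elimination expresses its prediction through finitely many polynomial comparisons.

**Implications.** Finite VC dimension and representability together do not imply in-context learnability. On $\mathcal P_\sigma$, one intermediate step achieves a guarantee that no amount of width, depth, context or pre-training can provide.

The hard margin depends on the network. The theorem does not cover a learner that iterates for as long as the data require, with no bound fixed in advance.

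### 4.2 A Superpolynomial Bound for Short Inputs

In the tensor task, the margin is fixed before the network is chosen.

**Theorem 4 (Size Lower Bound).** *For every depth $L$ there is a constant $C$ with the following property. Let $q\ge2$ be an integer such that*
$$q^C\le\log n\qquad\text{and}\qquad q^C\log n\le b.$$
*Every bounded network of depth $L$ and size at most $n^q$ that reads input–output demonstrations and a query has risk at least $1-O(1/n)$ on some pair in $\mathcal P_{n,b}$.*

Size includes the demonstrations. For $b=\lceil\log^2n\rceil$, the required size is at least $n^{(\log n)^c}$ for large $n$, where $c>0$ depends on $L$. It is $n^{\omega(1)}$ whenever $b=\omega(\log n)$.

**Proof Sketch.** We approximate the network by a ratio of constant-depth arithmetic circuits, and draw the tensor as a product $uA_1(a_1)\cdots A_q(a_q)e_1$ of random matrices. The partial products form a tree, as in the pseudorandom functions of Goldreich et al. (1986).

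We add small noise to this tree one coordinate at a time and track $\mathbb E\ln|P|$ for a circuit $P$. A noticeable change would force a root of $P$ to approximate an iterated matrix product, which the rank method forbids. It follows that the network is nearly constant around a typical tensor. See Appendices A.3–A.5.

The requirement $b=\omega(\log n)$ cannot be dropped without a major Boolean lower bound.

**Proposition 5 (Precision Barrier).** *Suppose $\mathsf{NP}$ is contained in nonuniform $\mathsf{TC}^0$. Then for $b=O(\log n)$ and fixed $\epsilon,\delta$, bounded networks of constant depth and polynomial size achieve $(\epsilon,\delta)$ on $\mathcal P_{n,b}$ without CoT.*

## 5 Conclusion and Discussion

CoT demonstrations can be necessary for in-context learning even when the learner's weights are chosen optimally and the targets are simple. The two separations have complementary restrictions. Theorem 3 allows unlimited size but uses unlimited input precision. Theorem 4 uses short inputs, but needs constant depth, exact arithmetic without rounding gates, and a number supplied as one coordinate rather than as digits. In both, the hard input distribution depends on the target.

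Our positive results construct weights and do not analyze training. It remains open whether Theorem 3 holds for learners with arbitrary analytic activations.

## A Proofs

### A.1 Lemma 2: Learning the Tensor Task

By Chernoff's bound, with probability at least $1-kne^{-N/(8n)}\ge1-\delta$, every symbol occurs in every position in at least $N/(2n)$ demonstrations. Assume this event.

The query attends only to demonstrations. Head $m$ assigns logit $\Lambda$ to those that share the query's $a_m$ and logit $0$ to the rest. It copies block $m$ of $z$. The nonmatching demonstrations receive total weight at most $2ne^{-\Lambda}$. Taking $\Lambda=\ln(8kn/\gamma)$ recovers every factor within $\gamma/(4k)$, and hence every product within $\gamma/4$.

We multiply by finite differences, as in Lin et al. (2017). For $z\in[0,1]^k$,
$$\sum_{J\subseteq[k]}(-1)^{k-|J|}\sigma\Big(t_0+h\sum_{m\in J}z_m\Big)=h^k\prod_m z_m\int_{[0,1]^k}\sigma^{(k)}\big(t_0+h\langle\theta,z\rangle\big)\,d\theta .$$
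The series $\sigma(t)=\sum_{j\ge1}(-1)^{j-1}e^{jt}$ gives $\sigma^{(k)}(t)=e^t(1+O(2^ke^t))$ when $2^ke^t\le1/2$. Take $h=e^{t_0}=2^{-3n}$. After division by $h^{k+1}$, the left side equals $\prod_mz_m$ up to $O(n2^{-3n})\le\gamma/4$.

Thus $n2^k\le n^2$ logistic units compute an estimate $\tilde T$ within $\gamma/2$ of $T_U(a)$. In the second layer, two ReLUs clip $2(s-\tilde T)/\gamma$ to $[-1,1]$. By the margin condition, the result is exactly the label. ∎

### A.2 Theorem 3: No Closed-Form Learner

**Lemma 6.** *Let $t_1,t_1',\dots,t_M,t_M'$ be reals that are linearly independent over $\mathbb Q$, and put $c(w)=(g_w(t_i,t_i'))_{i\le M}$. If $F$ is a closed-form germ at $c(w_0)$ and $F\circ c$ vanishes near $w_0$, then $F=0$.*

*Proof.* Work in coordinates $(\alpha,\alpha')$ near $w_0(t,t')\in\mathbb R^{2M}$. Put
$$p_i=\sigma(\alpha_i),\qquad s_i=\sigma(\alpha_i)+\sigma(\alpha_i'),\qquad \mathsf D=\sum_i\big(t_i\partial_{\alpha_i}+t_i'\partial_{\alpha_i'}\big).$$
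Then $(p,s)$ is also a local coordinate system. The operator $\mathsf D$ differentiates along the line $w\mapsto w(t,t')$, on which $s=c(w)$.

Take a chain for $F$ and set $A_j=R_j[p_1,\dots,p_M]$. These are integral domains of germs. They are closed under $\partial_{\alpha_i}$ and $\partial_{\alpha'_i}$, because $\sigma'=\sigma(1-\sigma)$. We prove by induction that restriction to the line is injective on $A_j$.

For $j=0$, distinct monomials in the functions $e^{wt_i},e^{wt_i'}$ have distinct frequencies, so these functions are algebraically independent. Their Möbius transforms $\sigma(wt_i),\sigma(wt_i')$ are then algebraically independent too, as required.

For the inductive step, write $\chi=\chi_j$ and let $K$ be the fraction field of $A_{j-1}$. Restriction embeds $K$ into the meromorphic germs in $w$ and turns $\mathsf D$ into $d/dw$. In particular,
$$f\in K,\ \ \mathsf Df=0\quad\Longrightarrow\quad f\in\mathbb C.\tag{1}$$
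Suppose a nonzero element of $A_j$ vanishes on the line. Then the restriction of $\chi$ is algebraic over the embedded field $K$. Let $X^m+f_{m-1}X^{m-1}+\dots+f_0$ be its minimal polynomial.

We will show that $\chi$ itself is algebraic over $K$. This gives a contradiction. Indeed, each nonzero element of $A_j$ then divides a nonzero element of $A_{j-1}$, namely the constant term of its minimal equation after clearing denominators. So it cannot vanish on the line.

In case (iii) of Definition 1, $\chi\in K$ and there is nothing to prove.

In case (i), $\mathsf D\chi\in K$. Differentiating the minimal equation along the line gives an equation of lower degree, whose coefficients must vanish in $K$. Hence $u=m\chi+f_{m-1}$ satisfies $\mathsf Du=0$ identically. Its partial derivatives in $\alpha,\alpha'$ lie in $K$ and are killed by $\mathsf D$. By (1) they are constants, so $du=\Omega$, where
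$$\Omega=\sum_i(a_i\,d\alpha_i+a_i'\,d\alpha_i'),\qquad a_i,a_i'\in\mathbb C.$$

In case (ii), $\mathsf D\chi=\lambda\chi$ with $\lambda\in K$, and $f_0\ne0$. Differentiate the minimal equation and subtract $m\lambda$ times that equation. The constant coefficient gives $\mathsf Df_0=m\lambda f_0$. Hence $u=\chi^m/f_0$ satisfies $\mathsf Du=0$. Its logarithmic partial derivatives lie in $K$ and are killed by $\mathsf D$. So $du/u$ is a form $\Omega$ of the same kind.

In both cases, fix generic values of $s$ and of all $p_l$ with $l\ne i$. Since $\chi$ depends only on $s$, the function $u$ becomes rational in $p=p_i$. The form becomes
$$\Omega=\Big(\frac{a_i}{p(1-p)}-\frac{a_i'}{(s_i-p)(1-s_i+p)}\Big)dp.$$
Its residues at $p=0$ and $p=s_i$ are $a_i$ and $a_i'$.

The derivative of a rational function has zero residues, so $\Omega=0$ in case (i). A logarithmic derivative has integer residues. In case (ii), the identity $\mathsf Du=0$ therefore gives an integer relation $\sum_i(a_it_i+a_i't_i')=0$, and again $\Omega=0$. In both cases $u$ is constant, so $\chi$ is algebraic over $K$. ∎

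**Proof of Theorem 3.** Let $N$ be the number of demonstrations and $M=N+1$. Draw $w$ uniformly from $[1,2]$. For $\gamma>0$, let $\mathcal D_{w,\gamma}$ draw $(t,t')$ uniformly, draw an independent uniform sign $y$, and set $s=g_w(t,t')+\gamma y$. Then $f_w(x)=y$.

Fix all $t_i,t_i'$, the training labels and the network's random inputs. Almost surely the hypothesis of Lemma 6 holds. The network is now a closed-form network in $s_1,\dots,s_M$.

We claim that on an open subset of $(1,2)$ with countable complement, every gate is a closed-form germ at $c(w)$. Proceed by induction over the gates. Affine gates and products are immediate. Consider a gate $\psi(g)$ and a parameter $w$ in the current open set.

- If $g\circ c$ is constant near $w$, then Lemma 6 shows that $g$ is constant near $c(w)$. So is $\psi(g)$.
- Otherwise $g\circ c$ is a nonconstant analytic function near $w$, and it meets the breakpoints of $\psi$ only at isolated parameters. Away from these, $\psi(g)$ is a composition of closed-form germs.

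Each gate thus removes only a relatively closed discrete set, which proves the claim.

Consequently, almost surely, the output converges as $\gamma\to0$ to its value $G_0$ at $s=c(w)$. This value is independent of the query label $y_M$. By Fatou's lemma,
$$\liminf_{\gamma\to0}\mathbb E(G-y_M)^2\ \ge\ \mathbb E(G_0-y_M)^2=1+\mathbb EG_0^2\ \ge1.$$
So some $w$ and $\gamma$ give risk at least $1-\epsilon$. If $G$ outputs labels, then $G_0^2=1$ and the risk is four times the error probability. This gives the second assertion. ∎

### A.3 Theorem 4: Reduction to Polynomials

A *circuit* has affine and product gates of unbounded fan-in, with arbitrary complex constants. Its size is its number of wires. The first lemma follows the approach of Telgarsky (2017).

**Lemma 7.** *On inputs in $[-2,2]$, a bounded network of constant depth $L$ and size at most $S$ is within $1/S$ of a ratio $P/Q$. Here $P$ and $Q$ have circuits of depth $O(L)$ and size $S^{O_L(1)}$, and $Q$ has no zero on these inputs.*

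*Proof.* By induction on depth, all node values have magnitude at most $2^{S^{O_L(1)}}$. The gates have Lipschitz constants of the same form on that range, enlarged by one. It therefore suffices to approximate each gate within $2^{-B}$ on arguments in $[-2^B,2^B]$, for a sufficiently large $B=S^{O_L(1)}$.

Newman (1964) gives even rational functions of degree $O(m)$ that approximate $|t|$ within $3e^{-\sqrt m}$ on $[-1,1]$, for $m\ge5$. After rescaling, degree $O(B^2)$ handles ReLU. Because these functions are even, they also approximate square roots. Composing the two approximations with a reciprocal handles $(c+|t|)^{-1/2}$.

A softmax coordinate equals $1/\sum_je^{t_j-t_1}$, and the denominator is at least one. Clipping each difference to $[-2B,2B]$ changes the value by at most $Se^{-2B}$. Clipping uses two ReLUs. On the clipped range enlarged by one, a Taylor polynomial of degree $O(B)$ approximates the exponential. Carry out these inner approximations to accuracy $2^{-C'B}$ for a large constant $C'$.

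Each replacement has constant depth and polynomial size, and never divides by zero. Finally, represent each node by a numerator and a denominator, using
$$\sum_i c_i\frac{P_i}{Q_i}=\frac{\sum_ic_iP_i\prod_{j\ne i}Q_j}{\prod_jQ_j}.$$
This increases depth by a constant factor and size polynomially. ∎

**Lemma 8 (Stability).** *For every $\Delta$ there is a constant $C$ with the following property. If $q\ge2$ and $q^C\le\log n$, there is a random $U$ such that $T=T_U$ depends only on $a_1,\dots,a_q$ and the following holds. Let $P$ be any nonzero polynomial in the $n^q$ entries of $T$ with a circuit of depth at most $\Delta$ and size at most $n^{\Delta q}$. With probability at least $1-1/n$, we have $P(T)\neq0$ and*
$$|P(T+e)/P(T)-1|\le1/n\qquad\text{for all }\|e\|_\infty\le2n^{-q^C}.$$

We prove Lemma 8 in the next two subsections.

**Proof of Theorem 4.** Clip the network's output to $[-1,1]$ and apply Lemma 7 with $S=O(n^q)$. Choose $\Delta=\Delta(L)$ large enough for the resulting circuits, including one additional affine layer. Draw $U$ from Lemma 8.

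Write $\bar a$ for the first $q$ indices of $a$, and put $\hat T=\gamma\lfloor T/\gamma\rfloor+\gamma/2$. Generate each example from a uniform $a$ and an independent uniform sign $y$ by setting
$$s=\hat T(\bar a)+\tfrac32\gamma y.$$
This distribution is admissible, and the label is $y$.

Inputs count toward size, so $N\le n^{q-1}$. With probability at least $1-1/n$, the query's index $\bar a^*$ therefore differs from every training index $\bar a^{(i)}$. Condition on all indices and training labels, and assume this event. The distribution of $U$ is unchanged.

Regard $P$ and $Q$ as polynomials in a tensor $V$ by substituting
$$s^{(i)}=V(\bar a^{(i)})+\tfrac32\gamma y^{(i)},\qquad s^*=V(\bar a^*).$$
The two possible query labels correspond to $V_\pm=\hat T\pm\frac32\gamma\mathbf 1_{\bar a^*}$. Both tensors lie within $2\gamma\le2n^{-q^C}$ of $T$.

Apply Lemma 8 to $Q$, and also to $P$ unless it is identically zero. With probability at least $1-2/n$, the values of $P/Q$ at $V_\pm$ agree up to a factor $1+O(1/n)$. Since they are bounded, the network's two outputs $o_\pm$ differ by $O(1/n)$. The loss averaged over the query label is then
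$$\tfrac12\big[(1-o_+)^2+(1+o_-)^2\big]\ge\Big(1-\frac{o_+-o_-}{2}\Big)^2=1-O(1/n).$$
The risk averaged over $U$ is thus at least $1-O(1/n)$, and some $U$ attains this bound. ∎

### A.4 Lemma 8: Roots of Shallow Circuits

In this subsection and the next, $O(\cdot)$ hides constants that depend only on $\Delta$. Let $Z=n^{\Delta q}$ bound the circuit size, so that $D=Z^\Delta$ bounds the degree. Set
$$\beta=\Big\lfloor\frac{\log n}{2q}\Big\rfloor,\qquad r=4^\beta,\qquad\rho=\frac1{16nr^4}.$$
Then $r^q\le n$ and $Z,D\le2^{O(q^2\beta)}$. Choose an integer $\kappa=O(q^2)$ such that
$$2^\beta(D+1)(Z4^\beta)^\Delta\,2^{-\kappa\beta}<2^{-\beta/2}.\tag{2}$$
Define $\ell_0=2$, $\ell_{j+1}=8\kappa\ell_j^2$ and $d=\ell_{2\Delta+1}=q^{O(1)}$. Taking $C$ large ensures $\beta\ge4d^2$.

**The Hard Polynomial.** The construction and rank measure below are due to Limaye et al. (2021). Define $\omega_1,\dots,\omega_d$ in order: take $\omega_i=\lfloor\beta/\sqrt2\rfloor$ if the preceding sum is at most zero, and $\omega_i=-\beta$ otherwise. All partial sums lie in $[-\beta,\beta]$.

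The variables $w$ form $d$ blocks, and block $i$ is indexed by bit strings of length $|\omega_i|$. For $I\subseteq[d]$ and a function $g$ holomorphic at a point, let $M_I(g)$ be the matrix of mixed derivatives at that point which use one variable from each block in $I$. Its rows are indexed by the concatenated strings of the positive blocks, and its columns by those of the negative blocks.

The *relative rank* of a matrix is its rank divided by $\sqrt{\#\text{rows}\cdot\#\text{columns}}$. It is at most one, subadditive, and multiplicative under tensor products.

Let $H$ be the sum of all monomials with one variable per block for which one of the two concatenated strings is a prefix of the other. Then $M_{[d]}(H)$ contains an identity submatrix of order
$$m_0=\min(\#\text{rows},\#\text{columns})\le2^{\beta d}.$$
A matrix of the same shape with rank $m_0$ has relative rank at least $2^{-\beta/2}$.

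The polynomial $H$ is a sum over paths in a layered graph. A vertex in layer $i$ records the unmatched tail of the longer concatenation, which has at most $\beta$ bits. Edges into layer $i$ carry the compatible variables of block $i$. Merge the last layer into one sink and pad the graph to $r$ vertices, with source $1$ and sink $r$.

The weighted adjacency matrix $X(w)$ is linear in $w$ and satisfies $X^{d+1}=0$. The only nonzero entry of $X^d$ is $H$, in position $(1,r)$. If $\|w\|_\infty\le\rho$, all absolute row and column sums of $X$ are at most $r^2\rho$.

Below, $\tilde P(w,\zeta)$ is a nonzero polynomial obtained by substituting affine functions of $w$ and a scalar $\zeta$ into a circuit of depth at most $\Delta$ and size at most $Z$. Outside a proper algebraic set of $w$, its distinct roots in $\zeta$ are holomorphic and have constant multiplicities. Call such points *generic*.

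**Lemma 9.** *At a generic point, every root $\zeta(w)$ of $\tilde P$ satisfies $\operatorname{rank}M_{[d]}(\zeta)<m_0$.*

*Proof.* Suppose a nonempty $B\subseteq[d]$ has $i$ positive and $j$ negative blocks. Since $|i^2-2j^2|\ge1$, we have $|i/\sqrt2-j|\ge1/(2|B|)$. Hence
$$\Big|\sum_{l\in B}\omega_l\Big|\ge\frac{\beta}{2|B|}-|B|\ge\frac\beta{4|B|}.$$
By its shape alone, $M_B(g)$ therefore has relative rank at most $2^{-\beta/(8|B|)}$.

For $\Gamma\ge1$, call $g$ *$(\ell,\Gamma)$-thin* at a point if $M_I(g)$ has relative rank at most $\Gamma2^{-\kappa\beta}$ whenever $|I|\ge\ell$. Affine functions are $(2,1)$-thin. An affine combination of $j$ functions multiplies $\Gamma$ by at most $j$. We also have a composition rule:

> A holomorphic function of at most $d+1$ functions that are $(\ell,\Gamma)$-thin is $(8\kappa\ell^2,2^\beta\Gamma)$-thin.

To prove it, expand $M_I$ by the chain rule. There are at most $d^d(d+1)^d\le2^\beta$ terms. Each is a scalar multiple of a tensor product of matrices $M_B$ of the inner functions, over a partition of $I$. If some part has size at least $\ell$, the term has relative rank at most $\Gamma2^{-\kappa\beta}$. Otherwise there are at least $|I|/\ell$ parts. The relative rank is then at most $2^{-\beta|I|/(8\ell^2)}$, which is at most $2^{-\kappa\beta}$ for $|I|\ge8\kappa\ell^2$.

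Where its factors are nonzero, a product is locally the exponential of a sum of logarithms. Upper bounds on rank extend to the remaining points by continuity. Induction on depth now shows that $\tilde P(\cdot,\zeta_0)$ is $(\ell_{2\Delta},(Z4^\beta)^\Delta)$-thin everywhere, for each constant $\zeta_0$.

We treat the root by the truncation idea of Chou et al. (2019). Let it have multiplicity $\mu$ and value $\zeta_0$ at the generic point $w_0$. Write
$$\partial_\zeta^{\mu-1}\tilde P(w,\zeta_0+y)=\sum_jg_j(w)y^j.$$
By interpolation, each $g_j$ is a linear combination of $D+1$ specializations of $\tilde P$. Also $g_0(w_0)=0\ne g_1(w_0)$.

By the implicit function theorem, the small root of $\sum_{j\le d}g_jy^j=0$ is a holomorphic function of $g_0,\dots,g_d$. It agrees with $\zeta(w)-\zeta_0$ through order $d$, because the omitted terms are $O(\|w-w_0\|^{d+1})$. One more application of the composition rule, together with (2), proves the lemma. ∎

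**Lemma 10.** *Let $Q(\theta,y)\neq0$ be a polynomial of degree at most $E$, and let $\epsilon,\tau>0$. Consider the real $\theta_0$ at which some holomorphic germ $g$ satisfies*
$$Q(\theta,g(\theta))\equiv0,\qquad|g(\theta_0)|\le\epsilon,\qquad|g^{(d)}(\theta_0)|\ge d!\,\tau.$$
*They form a set of measure $O(E^2(\epsilon/\tau)^{1/d})$.*

*Proof.* Replace $Q$ by the product of its distinct irreducible factors that involve $y$. Choose $a\in[2\epsilon,3\epsilon]$ such that neither of $Q(\cdot,\pm a)$ is identically zero. These two polynomials, the leading coefficient in $y$, and the discriminant in $y$ have $O(E^2)$ complex zeros in total.

Suppose the open disc of radius $R$ about $\theta_0$ contains none of these zeros. Then $g$ continues holomorphically to the disc and omits $\pm a$. Schottky's theorem states that a holomorphic function on a disc which omits $\pm1$, and has modulus at most $1/2$ at the center, is bounded by an absolute constant on the disc of half the radius. Apply it to $g/a$. Cauchy's estimate then gives $\tau\le O(\epsilon)(2/R)^d$.

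Thus $\theta_0$ lies within $O((\epsilon/\tau)^{1/d})$ of one of the $O(E^2)$ zeros. ∎

**Lemma 11.** *Let $h$ be a polynomial of degree $d$ whose top homogeneous part is $\lambda H$, with $|\lambda|\ge1/4$. If $w$ is uniform in the real cube $\|w\|_\infty\le\rho$, then for every $\epsilon>0$,*
$$\Pr\big[\tilde P(w,\cdot)\text{ has a root within }\epsilon\text{ of }h(w)\big]\le n^{O(q+d)}\epsilon^{1/d}.$$

*Proof.* Almost every $w$ is generic. For a root $\zeta$, put $g=\zeta-h$. On the identity submatrix of $M_{[d]}(H)$, the matrix $M_{[d]}(h)$ equals $\lambda I$, while $M_{[d]}(\zeta)$ is singular by Lemma 9. Their difference has operator norm at least $|\lambda|$. So some entry $\partial_1\cdots\partial_dg$ of $M_{[d]}(g)$ has modulus at least $\tau=2^{-\beta d}/4$.

Now use the polarization identity
$$\sum_{v\in\{\pm1\}^d}\Big(\prod_iv_i\Big)\Big(\sum_iv_i\partial_i\Big)^d=2^dd!\,\partial_1\cdots\partial_d.$$
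It gives a direction $v$, with one entry $\pm1$ in each block and zeros elsewhere, such that $|\partial_v^dg|\ge d!\,\tau$. There are at most $2^{(\beta+1)d}$ such directions.

Fix $v$. On any line in direction $v$ through a generic point, apply Lemma 10 to
$$Q(\theta,y)=\tilde P\big(w+\theta v,\ h(w+\theta v)+y\big),$$
which is nonzero and has degree at most $dD$. If a subset of the cube meets every such line in $\theta$-measure at most $\mu$, then its relative volume is at most $\mu d/(2\rho)$. This follows by integrating over the faces through which the lines enter. Summing over $v$ bounds the probability by
$$2^{(\beta+1)d}\cdot O\big((dD)^2(\epsilon/\tau)^{1/d}\big)\cdot\frac d{2\rho}=n^{O(q+d)}\epsilon^{1/d}.\qquad∎$$

### A.5 Lemma 8: The Hybrid Argument

**The Random Tensor.** Draw a row vector $u\in[1,2]^r$ and matrices $A_m(a)\in[1,2]^{r\times r}$, for $m\in[q]$ and $a\in[n]$. All entries are independent and uniform. Put
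$$T(a_1,\dots,a_q)=\frac{uA_1(a_1)\cdots A_q(a_q)e_1}{n2^{q+1}}.$$
Expanding the matrix product gives $r^q\le n$ terms, indexed by $j=(i_0,\dots,i_{q-1})$, with $i_q=1$. Set
$$U_1[a,j]=\tfrac14u_{i_0}A_1(a)[i_0,i_1],\qquad U_m[a,j]=\tfrac12A_m(a)[i_{m-1},i_m]\quad(2\le m\le q).$$
Fill unused columns with zeros, and let $U_m$ be all ones for $m>q$. Then $T=T_U$.

**Adding Noise.** For a word $\nu$ over $[n]$ of length $m-1<q$ and a symbol $a$, define
$$u_\emptyset=\xi_\emptyset=u,\qquad u_{\nu a}=u_\nu A_m(a)+\eta^m\xi_{\nu a},$$
where $\eta>0$ is chosen below. Each coordinate of $\xi_{\nu a}$ is either *off*, meaning zero, or *on*, meaning independent and uniform in the complex annulus $1\le|z|\le2$. The noisy tensor consists of the first coordinates at level $q$, divided by $n2^{q+1}$.

Let $\Phi$ be the expectation of $\ln|P|$ at the noisy tensor. By Jensen's formula, switching a coordinate on never decreases $\Phi$.

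We use the Mahler measure $\mathsf M(F)$, the exponential of the mean of $\ln|F|$ on the unit torus. Mahler (1962) proved that if $F$ has degree at most $D$, then its coefficients satisfy
$$|F_\alpha|\le\mathsf M(F)\prod_i\binom D{\alpha_i}.\tag{3}$$
Translation preserves the coefficients of top degree. By (3), $\Phi$ is therefore finite when all coordinates are on.

**One Step.** Switch the coordinates on one at a time, level by level. Consider a coordinate of $\xi_{\nu a}$ at level $m$, and put $c=\xi_\nu$. Let $v_l$ range over the $nr$ columns of $A_m(1),\dots,A_m(n)$, and let $v_*$ be the column that produces this coordinate. Freeze all randomness except $c$, these columns, and the new noise $\xi$.

We have $u_\nu=\bar u+\eta^{m-1}c$, where $\bar u$ and the other vectors at level $m-1$ are frozen. The tensor is therefore an affine function of the columns $v_l$ and the scalars $cv_l$. Let $F(\zeta)$ be the value of $P$ when the scalar $cv_*$ is replaced by $\zeta$. The step changes $F(cv_*)$ to $F(cv_*+\eta\xi)$.

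When $F\not\equiv0$, let $R$ be the distance from $cv_*$ to the nearest root of $F$. We claim that
$$\Pr[F\not\equiv0,\ R\le\epsilon]\le n^{O(q+d)}\epsilon^{1/d}.\tag{4}$$
For $\|w\|_\infty\le\rho$, put $G_w=I-X(w)$ and substitute
$$c=c'G_w^{-1},\qquad v_l=G_wv_l'\ \ (l\ne*),\qquad v_*=v_*'.$$
This map preserves volume, since $\det G_w=1$. On the support of $(c,v)$, its inverse moves each coordinate by at most $4r^2\rho=1/(4nr^2)$.

Enlarge each interval and annulus by that amount. The measure of each grows by a factor $1+1/(2nr^2)$. There are at most $2nr^2$ coordinates, so the total volume grows by a factor less than $3$. For every $w$, the probability in (4) is thus at most three times the probability of the same event when $(c',v')$ is uniform on the enlarged set.

Average this bound over $w$, and then fix $(c',v')$. For $l\ne*$, the scalar $cv_l=c'v_l'$ is constant, and every column is affine in $w$. So $F(\zeta)$ is either identically zero or a polynomial $\tilde P(w,\zeta)$ as in Appendix A.4. Moreover,
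$$cv_*=\sum_{j=0}^dc'X(w)^jv_*'$$
has top homogeneous part $c_1'(v_*')_rH$, and $|c_1'(v_*')_r|\ge1/4$. Lemma 11 now gives (4).

Suppose $\Phi$ is finite after the step, so that $F\not\equiv0$ almost surely. By Jensen's formula and (4), the step increases $\Phi$ by at most
$$D\,\mathbb E\ln^+\frac{2\eta}{R}=D\int_0^{2\eta}\Pr[R\le\epsilon]\,\frac{d\epsilon}\epsilon\le n^{O(q+d)}\eta^{1/d}.$$
In particular, $\Phi$ is finite before the step. By backward induction, the bound applies to every step.

**Completing the Proof.** There are at most $2rn^q$ steps. Choose $\eta=n^{-C'd(q+d)}$, with $C'=C'(\Delta)$ large enough that the total increase is at most $1/(2n)$. By monotonicity, the same bound holds if we switch on only the first coordinates at level $q$.

Put $\delta_0=\eta^q/(n2^{q+1})$, and let $\mathsf M_T$ be the Mahler measure of $e\mapsto P(T+\delta_0e)$. The mean of $\ln|P|$ over a torus centered at $T$ is nondecreasing in each radius. Hence
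$$\mathsf M_T\ge|P(T)|,\qquad\mathbb E\ln\frac{\mathsf M_T}{|P(T)|}\le\frac1{2n}.$$
By Markov's inequality, $0<\mathsf M_T\le2|P(T)|$ with probability at least $1-1/n$. On this event, (3) gives
$$|P(T+e)-P(T)|\le2|P(T)|\big(\exp(D\|e\|_1/\delta_0)-1\big).$$
The right side is at most $|P(T)|/n$ whenever $\|e\|_\infty\le\delta_0/(4Dn^{q+1})$. This radius is $n^{-q^{O(1)}}$, so it exceeds $2n^{-q^C}$ for large $C$. ∎

### A.6 Proposition 5: Precision Barrier

Round the entries of $U$ to a dyadic grid with spacing between $\gamma/(4k)$ and $\gamma/(2k)$. This changes $T_U$ by at most $\gamma/2$, and so preserves every label on the support of the distribution. The rounded class has $2^{\operatorname{poly}(n)}$ members. By a union bound, its lexicographically first consistent hypothesis achieves $(\epsilon,\delta)$ from polynomially many demonstrations.

That hypothesis's prediction is computable in the polynomial hierarchy from the bits of the demonstrations and the query. Under the assumption, induction on the levels places the entire hierarchy in nonuniform $\mathsf{TC}^0$.

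When $b=O(\log n)$, the coordinate $s$ takes polynomially many values, so one ReLU layer of polynomial width extracts its bits. A majority gate on Boolean inputs is a difference of two ReLUs. Hence a bounded network of constant depth and polynomial size computes the prediction. ∎
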